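# A Square-Root Convergence Rate for the Multi-Step Matrix Splitting Iteration on an Extended PageRank System

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general multi-step matrix splitting (GMMS) iteration of Tian, Li and Liu converges for every convergent splitting and every parameter $0<\psi<1$. With the usual AOR splittings it may need order $(1-\alpha)^{-1}$ solves, where $\alpha$ is the damping factor. Put $L=\log\frac{2}{1-\alpha}$. We show that the PageRank system of any directed graph has a sparse extension, $O(L)$ times larger, on which GMMS with an SOR splitting has convergence factor at most $1-c\sqrt{1-\alpha}/L$. The construction is deterministic. If the graph has size $\nu$ and each outer step uses a bounded number of solves, an $\ell_1$ error $\varepsilon$ is reached in $O(\nu(1-\alpha)^{-1/2}L^2(L+\log\frac1\varepsilon))$ exact arithmetic operations, construction included. The constants are absolute but large. We also find the exact worst-case range of $\psi$ for splittings with a given bound on the spectral radius.

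*Keywords.* PageRank, Inner-outer iteration, Matrix splitting, Convergence rate, Directed graph

## 1. Introduction

PageRank ranks the pages of a directed graph by the stationary distribution of a random walk with restarts. We first recall the problem. Let $\tilde P\ge0$ be the $n\times n$ link matrix. Its rows sum to one, except for the zero rows of the dangling pages, whose indicator vector is $d$. Let $v$ be a probability vector, $P=\tilde P^T+vd^T$ and $0<\alpha<1$. The PageRank vector $x^*$ solves

$$(I-\alpha P)x=(1-\alpha)v. \tag{1.1}$$

Throughout, $L=\log\frac2{1-\alpha}$, and $\nu$ is of the order of $n+\operatorname{nnz}(\tilde P)$. Costs count exact arithmetic operations and comparisons.

The power method needs $O(\nu(1-\alpha)^{-1}\log\frac1\varepsilon)$ operations, which is slow for $\alpha$ near one. This motivated the inner-outer iteration of Gleich et al. [2], its analysis by Bai [3], and the multi-step variants [4,5,6]. Tian, Li and Liu [1] extended the multi-step scheme to an arbitrary splitting. Their main theorem says that the resulting GMMS iteration converges whenever the splitting does. It gives no rate.

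For undirected graphs the spectrum is real, and Chebyshev acceleration [7] replaces $(1-\alpha)^{-1}$ by its square root. The recent fast local algorithms [8,9] also concern undirected graphs. For directed graphs there are randomized nearly-linear time solvers [10,11,12], whose sparsification step was improved in [13], and a deterministic almost-linear time solver [14]. These depend only weakly on $\alpha$, but their cost per link grows with $n$. We know of no published deterministic method for general directed graphs whose cost per link is both independent of $n$ and $o((1-\alpha)^{-1})$.

In this paper we obtain such a method within the GMMS framework. After $O(\nu L)$ auxiliary unknowns are added to (1.1), GMMS with the SOR splitting contracts by a factor $1-c\sqrt{1-\alpha}/L$ for all $0<\psi<1$ and all step numbers (Theorem 5.1). With bounded step numbers, the total cost is the Chebyshev cost up to powers of $L$, on every directed graph. An implicitly defined splitting of $I-\alpha P$ itself gives the same total cost (Corollary 5.2).

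Several ingredients are known.

- Diagonal scaling to a balanced flow, and its computation by continuation, come from Cohen et al. [15].
- Auxiliary variables give square-root gains in primal-dual methods [16].
- Relaxation for shifted skew-symmetric matrices is classical [17].
- We also use the splitting-off operation of graph theory, comparison of quadratic forms along paths [18], and the push procedure of [19].

The new step is Lemma 3.2. It decomposes the skew-symmetric part of the scaled matrix into terms on at most three pages each, with bounds that make the square-root gain possible.

Section 2 reviews the GMMS iteration and sharpens its convergence condition. Section 3 constructs the extended system from a weight vector, and Section 4 computes that vector. The main theorem is proved in Section 5. Section 6 gives comparison results, and Section 7 concludes.

## 2. The GMMS iteration method

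Let $Ax=g$ be a nonsingular system with solution $x^*$. Let $A=M-N$ with $M$ invertible, and $R=M^{-1}N$. Fix a real $\psi$ and integers $m\ge0$, $m_k\ge1$.

**The GMMS iteration method [1, (3.7)]:**

$$
\begin{cases}
Mx^{(i+1)}=Nx^{(i)}+g, & x^{(0)}=x_k,\quad 0\le i<m,\\
My_{j+1}=\psi Ny_j+(1-\psi)Nx^{(m)}+g, & y_0=x_k,\quad 0\le j<m_k,\\
x_{k+1}=y_{m_k}.
\end{cases}\tag{2.1}
$$

An outer step uses $m+m_k$ solves with $M$. It multiplies the error by

$$E_k=(\psi R)^{m_k}+(1-\psi)\sum_{j=0}^{m_k-1}(\psi R)^jR^{m+1}. \tag{2.2}$$

**Theorem 2.1 [1, Theorem 3.2].** *If $I-\alpha P=M-N$, $\rho(R)<1$ and $0<\psi<1$, then (2.1) converges to the PageRank vector for all $m_k\ge1$ and all $x_0$.*

We need a quantitative version. For $0<q<1$ put

$$\varphi(q)=|\psi|\,q+|1-\psi|\,q^{m+1}.$$

If $0\le\psi\le1$, then $\varphi(q)\le q$, so the next result contains Theorem 2.1.

**Theorem 2.2.** *Let $0<q<1$.*

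*(i) If $\|R\|\le q$ in an operator norm and $\varphi(q)<1$, then $\|x_k-x^*\|\le\varphi(q)^k\|x_0-x^*\|$.*

*(ii) Iteration (2.1) converges for all PageRank systems, all splittings with $\rho(R)\le q$, all sequences $(m_k)$ and all $x_0$ if and only if $\varphi(q)<1$, that is,*

$$-\frac{1-q^{m+1}}{q+q^{m+1}}<\psi<\frac{1+q^{m+1}}{q+q^{m+1}}.$$

**Proof.** Write $t=|\psi|q$ and $\varphi=\varphi(q)$. Under the assumptions of (i), formula (2.2) gives

$$\|E_k\|\le t^{m_k}+(\varphi-t)\sum_{j<m_k}t^j=1-(1-\varphi)\sum_{j<m_k}t^j\le\varphi .$$

This proves (i). For sufficiency in (ii), take $q'\in(q,1)$ with $\varphi(q')<1$ and an operator norm with $\|R\|\le q'$.

Now let $\varphi\ge1$. Take two pages linking to each other, $\alpha=q$ and $M=I$. Then $R$ has an eigenvalue $\lambda=\pm q$ with $\psi\lambda=t$. Put $c=(1-\psi)\lambda^{m+1}$, so that $|c|=\varphi-t$. For $m_k=l$, the corresponding eigenvalue of $E_k$ is

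$$h_l=1+(t+c-1)\sum_{j<l}t^j.$$

If $t\ge1$, then $h_l$ is either identically one or unbounded, so convergence fails for some constant sequence $(m_k)$. If $t<1$, then $|h_l|\to|c|/(1-t)\ge1$. Choose $m_k$ with $|h_{m_k}|\ge1-2^{-k-1}$. The products of these eigenvalues do not tend to zero. □

**Remark 1.** Algorithm 3 of [1] starts the inner iteration at $y_0=x^{(m)}$. This multiplies the first term of (2.2) by $R^m$, so all our upper bounds hold for that version too.

## 3. The extended PageRank system

### 3.1. The weighted system

We avoid the dense term $vd^T$ by the standard device of one extra page. Put

$$\mu=\frac{1-\alpha}2,\qquad
G=\begin{pmatrix}\alpha\tilde P^T&(1-\mu)v\\ \frac{\alpha}{1-\mu}d^T&0\end{pmatrix},\qquad
g=\begin{pmatrix}(1-\alpha)v\\0\end{pmatrix}. \tag{3.1}$$

Since $\alpha\le(1-\mu)^2$, we have

$$G\ge0,\qquad \|G\|_1\le1-\mu,\qquad 0<\mu\le\tfrac12. \tag{3.2}$$

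Eliminating the last unknown shows that the first $n$ entries of the solution of

$$(I-G)\hat x=g \tag{3.3}$$

form $x^*$. From now on $\nu=n+1+\operatorname{nnz}(G)$. The rest of this section applies to any $G,\mu$ satisfying (3.2) and any right-hand side $g$.

**Definition 3.1.** A vector $w>0$ is *admissible* for $(G,\mu)$ if $Gw\le(1+\mu/2)w$.

Fix an admissible $w$ and set

$$W=\operatorname{diag}(w),\qquad B=(I-G)W,\qquad S=\tfrac12(B+B^T),\qquad K=\tfrac12(B-B^T).$$

Then (3.3) reads $Bu=g$ with $\hat x=Wu$. We write $\preceq$ for the positive semidefinite order and put $\|x\|_w^2=\sum_a x_a^2/w_a$. By the Cauchy–Schwarz inequality,

$$\|x\|_1\le\|w\|_1^{1/2}\|x\|_w. \tag{3.4}$$

For each $G_{ba}>0$, draw an arc $a\to b$ with flow $f=G_{ba}w_a$. The total flows into and out of $a$ satisfy

$$\mathrm{in}_a\le(1+\mu/2)w_a,\qquad \mathrm{out}_a\le(1-\mu)w_a.$$

Add a vertex $0$. Balance each unbalanced vertex $a$ by an arc to or from $0$ with flow $|\mathrm{in}_a-\mathrm{out}_a|$, and delete all loops. The result $\mathcal C$ has at most $\nu$ arcs. It is a circulation, meaning that inflow equals outflow at every vertex. All vectors are given the value zero at vertex $0$.

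**Lemma 3.1.** *We have $\frac\mu4W\preceq S\preceq2W$. Moreover, with sums over the arcs $a\to b$ of $\mathcal C$,*

$$y^TKu=\tfrac12\sum f\,(y_au_b-y_bu_a), \tag{3.5}$$

$$\sum f\,(u_a-u_b)^2\le6\,u^TSu,\qquad \mu\sum f\,u_a^2\le5\,u^TSu. \tag{3.6}$$

**Proof.** Loops and arcs at $0$ contribute nothing to (3.5), which therefore follows from the definition of $K$. Put $\xi_a=w_a-\frac12(\mathrm{in}_a+\mathrm{out}_a)$. Then $\xi_a\ge\mu w_a/4$ and

$$u^TSu=\tfrac12\sum_{a,b}G_{ba}w_a(u_a-u_b)^2+\sum_a\xi_au_a^2 .$$

This gives the lower bound on $S$. The upper bound follows from $(u_a-u_b)^2\le2u_a^2+2u_b^2$ and $\mathrm{in}_a+\mathrm{out}_a\le2w_a$. Next,

$$|\mathrm{in}_a-\mathrm{out}_a|=2\xi_a+2\big(\max(\mathrm{in}_a,\mathrm{out}_a)-w_a\big)\le2\xi_a+\mu w_a\le6\xi_a,$$

which gives the first inequality of (3.6). The flow leaving $a\ne0$ in $\mathcal C$ is at most $\frac54w_a$, which gives the second. □

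### 3.2. The shortcut decomposition

Let $J\ge1$ be the least integer with $4^J\ge1/\mu$, and put

$$\tau=2^J,\qquad\kappa=4000J.$$

Thus $1\le\mu\tau^2\le4$.

We modify $\mathcal C$, keeping a flow and an integer length for each arc. Parallel arcs are allowed. To *join* two arcs $a\to b$ and $b\to c$, let $f$ be the smaller of their flows and $\ell$ the sum of their lengths. Subtract $f$ from both flows, delete any arc whose flow becomes zero, and create an arc $a\to c$ with flow $f$ and length $\ell$. The join is stored as a *record* with flow $f$, length $\ell$ and corners $a,b,c$. A join preserves the circulation property and does not increase the number of arcs.

**Algorithm 1: The shortcut decomposition**

Input: $\mathcal C$, $J$. Output: a set of records.

1. Give every arc length $1$.
2. For $i=1,\dots,J$, call an arc *short* if its length is below $2^i$, and perform two phases.
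   - *Phase 1.* For each vertex $b$, while $b$ has a short incoming arc and a short outgoing arc, join them. At the end of the phase, delete all loops.
   - *Phase 2.* Let $X$ be the set of vertices that now have a short incoming arc. For each $b\in X$, while $b$ has such an arc, join it to any outgoing arc of $b$. At the end of the phase, delete all loops.
3. Store each remaining arc $a\to c$ as a *final record*, with its flow, its length and corners $a,c$.

For a record $t$ with flow $f_t$ and length $\ell_t$, define the two-row matrix $C_t$ by

$$C_tu=\begin{pmatrix}u_a-u_b\\u_b-u_c\end{pmatrix}\ \text{for a join},\qquad
C_tu=\begin{pmatrix}u_a\\u_c\end{pmatrix}\ \text{for a final record}.$$

Define the matrix $\Gamma$ and the diagonal matrix $\Lambda$ by

$$\Gamma=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
u^T\Lambda u=\sum_tf_t\ell_t\sum_{a\text{ corner of }t}u_a^2,$$

where corners are counted with multiplicity.

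**Lemma 3.2.** *Algorithm 1 takes $O(\nu J)$ operations. It produces at most $3\nu J$ records, each of length at most $3\tau$, and*

$$K=\tfrac12\sum_tf_t\,C_t^T\Gamma C_t, \tag{3.7}$$

$$\sum_t\frac{f_t}{\ell_t}C_t^TC_t\preceq\kappa S,\qquad
\sum_tf_t\ell_t\,C_t^TC_t\preceq3\Lambda,\qquad
\mu\Lambda\preceq\kappa S. \tag{3.8}$$

**Proof.** *Lengths.* We show by induction that after round $i$ all lengths lie in $[2^i,3\cdot2^i]$. This holds for $i=0$.

In Phase 1 of round $i$, each new arc has length in $[2^i,2^{i+1})$. It is not short, so it is not used again in that phase. After the phase, no vertex has both a short incoming and a short outgoing arc, and all lengths are at most $2^{i+1}$.

In Phase 2, the required outgoing arc of $b\in X$ exists by conservation of flow, and it is not short. The tail of a short arc lies outside $X$. Hence each new arc is not short and starts outside $X$, so it too is not used again in its phase. Its length is at most $2^i+2^{i+1}$. No short arc survives Phase 2, which completes the induction.

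*Cost.* Each join exhausts an arc that was present at the start of its phase. A phase therefore has at most $\nu$ joins, and it costs $O(\nu)$ with linked adjacency lists. The records fall into $2J+1\le3J$ groups of size at most $\nu$: one for each phase, and one for the final records.

*The identity.* Write $[a,b]=y_au_b-y_bu_a$. Then $[a,a]=0$ and

$$[a,b]+[b,c]-[a,c]=(y_a-y_b)(u_b-u_c)-(y_b-y_c)(u_a-u_b).$$

So a join $t$ lowers the sum of $f\,[a,b]$ over the current arcs by $f_t(C_ty)^T\Gamma C_tu$. For a final record, $[a,c]=(C_ty)^T\Gamma C_tu$. Together with (3.5), this proves (3.7).

*The inequalities.* By concatenation, every arc and every record represents a walk in $\mathcal C$ whose number of steps is its length. Let each walk carry the flow of its arc or record. A join leaves unchanged the total load that the current arcs place on each arc of $\mathcal C$, and deleting loops cannot increase it. Arcs created in a phase are untouched until the phase ends. Consequently, the walks of any one group load each arc of $\mathcal C$ by at most its original flow.

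For a record $t$ with walk $a_0,\dots,a_{\ell_t}$, put

$$\mathcal E_t=\sum_{j<\ell_t}(u_{a_j}-u_{a_{j+1}})^2,\qquad \mathcal V_t=\sum_{j<\ell_t}u_{a_j}^2.$$

The load bound and (3.6) show that, within each group,

$$\sum f_t\mathcal E_t\le6\,u^TSu,\qquad\mu\sum f_t\mathcal V_t\le5\,u^TSu .$$

Every corner $a$ lies on the walk, so $u_a^2\le2u_{a_j}^2+2\ell_t\mathcal E_t$ for each $j$. Summing over $j<\ell_t$ and using $\mu\ell_t^2\le36$, we get

$$\mu\ell_tu_a^2\le2\mu\mathcal V_t+72\mathcal E_t. \tag{3.9}$$

Within a group, the right-hand sides, weighted by $f_t$, sum to at most $442\,u^TSu$. There are at most three corners per record and $3J$ groups. Hence $\mu\Lambda\preceq3978J\,S\preceq\kappa S$.

For a join, the Cauchy–Schwarz inequality on the two parts of its walk gives $\|C_tu\|_2^2\le\ell_t\mathcal E_t$. For a final record, $1/\ell_t\le\mu\ell_t$, and (3.9) applies to its two corners. Thus

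$$\sum_t\frac{f_t}{\ell_t}\|C_tu\|_2^2\le(12J+884)\,u^TSu\le\kappa\,u^TSu .$$

The middle inequality of (3.8) follows from $(u_a-u_b)^2+(u_b-u_c)^2\le3(u_a^2+u_b^2+u_c^2)$. □

### 3.3. The extended system and its SOR splitting

For each record put

$$s_t=\frac{f_t}{4\kappa\ell_t},\qquad r_t=2\kappa\ell_t,\qquad\beta_t=s_t(1+r_t^2),$$

and define

$$D=\frac{\mu}{4\kappa}\Lambda+\frac\mu{16}W,\qquad S_1=S-D-\sum_ts_tC_t^TC_t .$$

The matrix $D$ is diagonal and positive definite. By Lemmas 3.1 and 3.2, each of the two terms of $D$, and also $\sum_ts_tC_t^TC_t$, is at most $S/4$. Hence

$$0\prec\tfrac14S\preceq S_1\preceq2W\preceq\frac{32}\mu D. \tag{3.10}$$

Since $s_tr_t=f_t/2$, formula (3.7) gives

$$B=D+S_1+\sum_ts_tC_t^T(I+r_t\Gamma)C_t. \tag{3.11}$$

The *extended system* $\mathcal Az=\hat g$ has unknowns $z=(u,y,(p_t)_t)$, in this order, with $p_t\in\mathbb R^2$. Its equations are

$$
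\begin{cases}
u+D^{-1}\Big(S_1y+\sum_t\beta_tC_t^Tp_t\Big)=D^{-1}g,\\
y-u=0,\\
(I-r_t\Gamma)p_t-C_tu=0\quad\text{for every }t.
\end{cases}\tag{3.12}
$$

The matrix $\mathcal A$ has unit diagonal and $O(\nu J)$ nonzero entries, and it is formed in $O(\nu J)$ operations. We have $(I-r\Gamma)^{-1}=(I+r\Gamma)/(1+r^2)$. So, by (3.11), eliminating $y$ and the $p_t$ gives exactly $Bu=g$. Thus (3.12) has a unique solution $z^*$, and $Wu^*=\hat x$.

Let $T$ be the strictly lower triangular part of $\mathcal A$. We use the point SOR splitting

$$\mathcal M=\omega^{-1}I+T,\qquad\mathcal N=\mathcal M-\mathcal A,\qquad
\omega^{-1}=2\sigma+\tfrac12,\qquad\sigma=11\kappa\tau. \tag{3.13}$$

**Lemma 3.3.** *There is a norm $\|\cdot\|_H$, independent of $g$, in which*

$$\|\mathcal M^{-1}\mathcal N\|_H\le q:=1-\frac1{20\sigma}.$$

*Moreover, if $z$ has first block $u$ and $\|z-z^*\|_H\le\eta\|z^*\|_H$, then*

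$$\|Wu-\hat x\|_w\le\eta\min\big\{14\mu^{-1}\|g\|_w,\ 10\mu^{-1/2}\|\hat x\|_w\big\}. \tag{3.14}$$

**Proof.** Use the inner product with

$$\|z\|^2=u^TDu+y^TS_1y+\sum_t\beta_t\|p_t\|_2^2,$$

and let $\dagger$ denote its adjoint. Write $T=T_1+T_2$. Here $T_1z=(0,-u,(-C_tu)_t)$, while $T_2$ vanishes on $u,y$ and maps each $p_t=(p_{t,1},p_{t,2})$ to $(0,r_tp_{t,1})$.

The only nonzero block of $-T_1^\dagger z$ is the first, which equals $D^{-1}(S_1y+\sum_t\beta_tC_t^Tp_t)$. Also $T_2-T_2^\dagger$ acts on $p_t$ as $-r_t\Gamma$. Therefore

$$\mathcal A=I+T-T^\dagger,\qquad\langle z,\mathcal Az\rangle=\|z\|^2. \tag{3.15}$$

Since $r_t\ge1$, we have $\beta_t\le2s_tr_t^2=2\kappa f_t\ell_t$. By (3.8), (3.10) and $\Lambda\preceq4\kappa\mu^{-1}D$,

$$\|T_1z\|^2=u^TS_1u+\sum_t\beta_t\|C_tu\|_2^2\le\frac{32+24\kappa^2}{\mu}\,u^TDu\le25\kappa^2\tau^2\|z\|^2.$$

Also $\|T_2\|\le6\kappa\tau$, because every $r_t\le6\kappa\tau$. Hence $\|T\|\le\sigma$.

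The operator $H=\frac12(\mathcal M+\mathcal N)=2\sigma I+\frac12(T+T^\dagger)$ is self-adjoint, with spectrum in $[\sigma,3\sigma]$. Put $\|z\|_H^2=\langle z,Hz\rangle$. Suppose $\mathcal Mz'=\mathcal Nz$, and let $\zeta=z+z'$. Then $H(z-z')=\frac12\mathcal A\zeta$, so (3.15) gives

$$\|z\|_H^2-\|z'\|_H^2=\tfrac12\|\zeta\|^2,\qquad
\|z-z'\|\le\frac{1+2\sigma}{2\sigma}\|\zeta\|\le\tfrac32\|\zeta\|.$$

The second relation implies $\|z\|\le\frac54\|\zeta\|$, and hence $\|z\|_H^2\le5\sigma\|\zeta\|^2$. The first now yields

$$\|z'\|_H^2\le\Big(1-\frac1{10\sigma}\Big)\|z\|_H^2\le q^2\|z\|_H^2.$$

It remains to prove (3.14). By (3.15), $\|z^*\|^2=g^Tu^*=u^{*T}Su^*$. Lemma 3.1 and the Cauchy–Schwarz inequality give

$$\tfrac\mu4\|\hat x\|_w^2\le\|z^*\|^2\le\min\big\{\|g\|_w\|\hat x\|_w,\ 2\|\hat x\|_w^2\big\}.$$

In particular,

$$\|\hat x\|_w\le4\mu^{-1}\|g\|_w,\qquad
\|z^*\|\le\min\big\{2\mu^{-1/2}\|g\|_w,\ \sqrt2\,\|\hat x\|_w\big\}. \tag{3.16}$$

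Finally, $D\succeq\mu W/16$ implies

$$\|Wu-\hat x\|_w\le4\mu^{-1/2}\|z-z^*\|\le4\sqrt3\,\mu^{-1/2}\eta\|z^*\|.$$

Combining this with (3.16) completes the proof. □

## 4. The choice of the weights

Admissibility is an entrywise condition. Deducing it from a norm estimate alone would cost a factor $\log n$. We avoid this factor by ending each continuation step with local corrections. For $G,g$ as in (3.1), put

$$\chi_a=1+(\text{number of nonzeros in column }a\text{ of }G)+\nu g_a/\|g\|_1,$$

so that $\|\chi\|_1=2\nu$.

**Lemma 4.1.** *A vector $w$ with*

$$w\ge\chi,\qquad Gw\le w,\qquad\|w\|_1\le6\nu/\mu \tag{4.1}$$

*can be computed deterministically in $O(\nu\mu^{-1/2}L^3)$ operations.*

**Proof.** Let $\mu_j=(4/3)^j\mu$, and let $j_*\ge0$ be the first index with $\mu_{j_*}\ge1/4$. For $j\le j_*$ put $G_j=\frac{1-\mu_j}{1-\mu}G$, so that $(G_j,\mu_j)$ satisfies (3.2). For $j=j_*,\dots,0$ we compute $w^{(j)}$ with

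$$\chi\le(I-G_j)w^{(j)}\le3\chi. \tag{4.2}$$

Since $(I-G_j)^{-1}\ge I$ and $\|(I-G_j)^{-1}\|_1\le1/\mu_j$, this implies (4.1) for $(G_j,\mu_j)$. We then take $w=w^{(0)}$.

At stage $j$ we first find a vector $x$ whose residual $\varrho=2\chi-(I-G_j)x$ satisfies

$$\|\varrho\|_1\le16\mu_j\nu. \tag{4.3}$$

For $j=j_*$, take $x=0$. For $j<j_*$ we have $\mu_{j+1}<1/3$, and therefore

$$G_jw^{(j+1)}\le\frac{1-\mu_j}{1-\mu_{j+1}}\,w^{(j+1)}\le(1+\mu_j/2)\,w^{(j+1)}.$$

So $w^{(j+1)}$ is admissible for $(G_j,\mu_j)$. Form the corresponding extended system with right-hand side $2\chi$, and run SOR from zero. We have $\|2\chi\|_{w^{(j+1)}}^2\le8\nu$ and $\|w^{(j+1)}\|_1\le6\nu/\mu_j$. By (3.4) and (3.14), an error reduction $\eta$ gives an $\ell_1$ error of at most $100\eta\nu\mu_j^{-3/2}$. The residual is at most twice as large. Hence (4.3) holds after $O(\mu_j^{-1/2}L^2)$ sweeps, each of cost $O(\nu L)$.

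Next, while some index $a$ has $|\varrho_a|>\chi_a$, add $\varrho_a$ to $x_a$. This replaces $\varrho$ by $\varrho-\varrho_ae_a+\varrho_aG_je_a$, where $e_a$ is the $a$-th unit vector. It lowers $\|\varrho\|_1$ by at least $\mu_j|\varrho_a|>\mu_j\chi_a$. If the violating indices are kept in a queue, it costs $O(\chi_a)$ operations. By (4.3), all these corrections together cost $O(\nu)$. When they stop, $w^{(j)}=x$ satisfies (4.2).

Stage $j$ thus costs $O(\nu\mu_j^{-1/2}L^3)$, and the sum over $j$ is geometric. □

## 5. Convergence of the GMMS iteration method

We can now prove the main result. For an iterate $z_k$ with first block $u_k$, let $x_k$ consist of the first $n$ entries of $Wu_k$.

**Theorem 5.1.** *Let the link matrix $\tilde P$, the probability vector $v$ and $\alpha\in(0,1)$ be arbitrary. In $O(\nu(1-\alpha)^{-1/2}L^3)$ operations one can construct deterministically an extended system (3.12) with $O(\nu L)$ nonzero entries whose SOR splitting (3.13) satisfies*

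$$\|\mathcal M^{-1}\mathcal N\|_H\le q\le1-\frac{c\sqrt{1-\alpha}}{L},$$

*where $c>0$ is an absolute constant. Apply the GMMS iteration to this splitting, with any $m\ge0$, any $m_k\ge1$ and any $\psi$ such that $\varphi(q)<1$. Then:*

*(i) For every $z_0$ we have $\|z_k-z^*\|_H\le\varphi(q)^k\|z_0-z^*\|_H$, and $x_k$ converges to the PageRank vector $x^*$.*

*(ii) For $z_0=0$,*

$$\|x_k-x^*\|_1\le\frac{100}{\sqrt{1-\alpha}}\,\varphi(q)^k .$$

*(iii) If $z_0=0$, $0\le\psi\le1$ and $m+m_k=O(1)$, then an error $\|x_k-x^*\|_1\le\varepsilon<1$ is reached in*

$$O\!\left(\frac{\nu L^2}{\sqrt{1-\alpha}}\Big(L+\log\frac1\varepsilon\Big)\right) \tag{5.1}$$

*operations, including the construction.*

**Proof.** Take $w$ from Lemma 4.1 and form (3.12). Since $J=O(L)$ and $\tau\le2\mu^{-1/2}$, we have $\sigma=O(L(1-\alpha)^{-1/2})$. Lemma 3.3 gives the bound on $q$, and Theorem 2.2(i) gives (i).

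For (ii), $w_a\ge\nu g_a/\|g\|_1$ and $\|g\|_1=2\mu$ imply $\|g\|_w\le2\mu\nu^{-1/2}$. By (3.4), (3.14) and (4.1),

$$\|x_k-x^*\|_1\le\Big(\frac{6\nu}\mu\Big)^{1/2}\cdot\frac{14}\mu\cdot\frac{2\mu}{\sqrt\nu}\,\varphi(q)^k
=\frac{28\sqrt{12}}{\sqrt{1-\alpha}}\,\varphi(q)^k ,$$

and $28\sqrt{12}<100$.

In (iii) we have $\varphi(q)\le q$, so $O(\sigma(L+\log\frac1\varepsilon))$ outer steps suffice. Each costs $O(\nu L)$, because $\mathcal M$ is triangular. □

The iteration can also be run on (1.1) itself, as in Theorem 2.1, by using the splitting that a fixed number of SOR sweeps induces.

**Corollary 5.2.** *There is a splitting $I-\alpha P=M-N$ with $\|M^{-1}N\|_w\le(1-\alpha)/2$ for which the construction, and each solve in (2.1), cost $O(\nu(1-\alpha)^{-1/2}L^3)$ operations. For $0\le\psi\le1$, GMMS with this splitting converges from every $x_0$ with factor at most $(1-\alpha)/2$. If also $x_0=v$ and $m+m_k=O(1)$, it reaches $\ell_1$ error $\varepsilon$ within the bound (5.1).*

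**Proof.** Keep $w$ and $\mathcal A$ from Theorem 5.1, and write $A=I-\alpha P$. On $\mathbb R^n$, the norm $\|\cdot\|_w$ uses the first $n$ weights. Choose $j=O(\sigma L)$ with $15\mu^{-1/2}q^j\le\mu$. For $h\in\mathbb R^n$, run $j$ SOR sweeps from zero with $(h,0)$ in place of $g$, and let $Zh$ be the first $n$ entries of $Wu$. The map $Z$ is linear.

If $h=Ax$, the solution of (3.3) is $\hat x=(x,\theta)$ with $\theta=\sum_{a\le n}G_{n+1,a}x_a$. By the Cauchy–Schwarz inequality,

$$\theta^2\le(Gw)_{n+1}\sum_{a\le n}G_{n+1,a}\frac{x_a^2}{w_a}\le w_{n+1}\|x\|_w^2.$$

So $\|\hat x\|_w\le\sqrt2\|x\|_w$, and (3.14) gives $\|I-ZA\|_w\le\mu<1$. Hence $Z$ is invertible. Put $M=Z^{-1}$ and $N=M-A$. Each solve in (2.1) is one evaluation of $x\mapsto x+Z((1-\alpha)v-Ax)$, so $M$ and $N$ need not be formed. Theorem 2.2(i) gives the convergence factor.

Finally, $\|v\|_w\le\nu^{-1/2}$, and $\|x^*\|_w\le8\nu^{-1/2}$ by (3.16). For $x_0=v$, inequality (3.4) therefore gives $\|x_k-x^*\|_1\le9(6/\mu)^{1/2}\mu^k$. Since $L=\log(1/\mu)$, it suffices to take $O(1+L^{-1}\log\frac1\varepsilon)$ outer steps. □

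## 6. Some comparison results

Let $P_D$ and $P_L$ be the diagonal and strictly lower triangular parts of $P$. The splittings used in the experiments of [1] are the AOR splittings

$$M=\omega^{-1}(I-\alpha P_D-\gamma\alpha P_L),\qquad\omega\ne0,$$

which include the Jacobi, Gauss–Seidel and SOR splittings of (1.1). Under the hypotheses of Theorem 2.1, no choice of these parameters or of the page numbering gives a square-root rate on all graphs.

**Theorem 6.1.** *Let $0.9\le\alpha<1$. Let the graph be the disjoint union of a self-loop, a directed 2-cycle and a directed 3-cycle, numbered in any way. Take any AOR splitting with $\rho(R)<1$ and any $0\le\psi\le1$. If the first $k$ outer steps use $K_0$ solves, then*

$$\rho(E_{k-1}\cdots E_0)\ge1-75K_0(1-\alpha).$$

*Thus halving every initial error, in any norm, takes at least $\frac1{150(1-\alpha)}$ solves.*

**Proof.** Write $R=I-\omega Q$ with $Q=(I-\alpha P_D-\gamma\alpha P_L)^{-1}(I-\alpha P)$. The matrix $Q$ decouples over the three components. On the self-loop it equals $1$, so $0<\omega<2$.

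Let $Q_l$ be the block of the cycle of length $l\in\{2,3\}$, and suppose $j$ arcs of that cycle lie in $P_L$. Expanding $(I-\alpha P)^{-1}$ in powers of $P$ gives

$$\operatorname{tr}Q_l^{-1}=\frac{l-j\gamma\alpha^l}{1-\alpha^l}.$$

Here $j=1$ for $l=2$, and $j\in\{1,2\}$ for $l=3$.

If $|2-\gamma\alpha^2|\ge0.2$, then $Q_2$ has an eigenvalue of modulus at most $20(1-\alpha)$. Otherwise $1.62<\gamma\alpha^3<2.2$, so $|3-j\gamma\alpha^3|\ge0.24$, and $Q_3$ has an eigenvalue of modulus at most $37.5(1-\alpha)$. In both cases $R$ has an eigenvalue $\lambda$ with $|\lambda|<1$ and $|1-\lambda|\le75(1-\alpha)$.

By (2.2), $E_{k-1}\cdots E_0$ is a convex combination of powers $R^i$ with $i\le K_0$. The claim follows from $|1-\lambda^i|\le i|1-\lambda|$. □

**Remark 2.** For a prescribed numbering, Krylov acceleration does not remove the obstruction, by a standard path argument (compare [20]). Let $Pe_1=e_1$, $Pe_a=e_{a-1}$ for $a>1$, and $x_0=v=e_n$. Every AOR matrix $M$ is then diagonal. Any vector formed with $K_0\le n-2$ products by $P$, diagonal scalings and linear combinations vanishes on the pages $a<n-K_0$. Its $\ell_1$ error is therefore at least $\alpha^{K_0+1}$.

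**Remark 3.** The bound (5.1) and the bounds of [10,11,12,14] are incomparable. The latter are better when $(1-\alpha)^{-1}$ is a power of $n$. At fixed accuracy and $(1-\alpha)^{-1}\le\log n$, the bound (5.1) is at most $\nu(\log n)^{1/2+o(1)}$, whereas the randomized bound of [12] has a factor $\log^3n$ per link.

## 7. Conclusion

We have strengthened the convergence theorem of [1] in two ways. For a general convergent splitting, we gave an explicit rate and the exact worst-case range of $\psi$. For every directed graph, we constructed a sparse extension of the PageRank system on which GMMS with the SOR splitting has a square-root rate, up to logarithmic factors in $(1-\alpha)^{-1}$ and with no loss depending on $n$.

The results concern worst-case complexity in exact arithmetic. We have not optimized the constants or run numerical experiments, and we claim no practical gain at customary damping factors. We do not know whether the powers of $L$ in (5.1) can be removed.
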